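\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vz{\boldsymbol{z}}
\newcommand\vc{\boldsymbol{c}}
\newcommand\vd{\boldsymbol{d}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vg{\boldsymbol{g}}
\newcommand\vh{\boldsymbol{h}}
\newcommand\vu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\vphi{\boldsymbol{\phi}}
\newcommand\vA{\mathsf{A}}
\newcommand\vS{\mathsf{S}}
\newcommand\vT{\mathsf{T}}
\newcommand\Native{\mathcal{N}}
\newcommand\Lin{\mathcal{L}}
\newcommand\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
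\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{The Sharp Exponent for Mercer-Type Approximations of Strictly Positive Definite Multi-Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-kernel of even order $m$ is of Mercer type if it comes from a Hilbert space feature map on $m/2$-tuples of points. We determine how far a symmetric strictly positive definite multi-kernel can be from this class or, equivalently, how far a strictly convex form can be from the sums of squares. For fixed even $m\geq4$, the worst multiplicative distance on $n$ points is $n^{(m-2)/4+o(1)}$, and for $m=4$ it has the exact order $\sqrt n$. The lower bound is attained along a sequence of points by one continuous multi-kernel. Its native Banach space admits optimal recoveries and error bounds, but is not the native space of any strictly positive definite multi-kernel of Mercer type and order $m$.
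\end{abstract}

\end{frontmatter}

%----------------------------------------------------------------------
\section{Introduction}\label{sec:Intr}
%----------------------------------------------------------------------

A basic task of approximation theory is to recover a function $f$ on a set $\Omega$ from its values $y_i=f(\vx_i)$ at scattered points $\vx_1,\ldots,\vx_n$. Ye \cite{Ye2023} does this with a symmetric function $K_m$ of an even number $m$ of points, called a multi-kernel. The interpolant is
\begin{equation}\label{eq:sm}
s_m(\vx):=\sum_{i_2,\ldots,i_m=1}^{n}c_{i_2}\cdots c_{i_m}K_m(\vx,\vx_{i_2},\ldots,\vx_{i_m}),
\end{equation}
where $\vA\vc^{m-1}=\vy$ and $\vA$ is the tensor with entries $K_m(\vx_{i_1},\ldots,\vx_{i_m})$. The multi-kernel is strictly positive definite if all the forms $\vc\mapsto\vA\vc^m$ are strictly convex, and then the coefficients exist and are unique. Optimal recoveries and error bounds are proved in \cite{Ye2023} for the special multi-kernels
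\[
\Phi_m(\vz_1,\ldots,\vz_m)=\sum_{k=1}^\infty\phi_k(\vz_1)\cdots\phi_k(\vz_m),
\]
which are built from Mercer expansions as in \cite{XuYe2019}. We ask how much of the general class can be reached by constructions of this kind.

Let us compare the orders two and four. Every positive definite kernel can be written as $K_2(\vz_1,\vz_2)=\langle\psi(\vz_1),\psi(\vz_2)\rangle$ with a feature map $\psi$ into a Hilbert space. A wide analogue for order four allows a symmetric feature map on pairs,
\begin{align*}
3K_4(\vz_1,\vz_2,\vz_3,\vz_4)={}&\langle\psi(\vz_1,\vz_2),\psi(\vz_3,\vz_4)\rangle+\langle\psi(\vz_1,\vz_3),\psi(\vz_2,\vz_4)\rangle\\
&+\langle\psi(\vz_1,\vz_4),\psi(\vz_2,\vz_3)\rangle.
\end{align*}
We say that such multi-kernels, and their analogues of order $m$, are of \emph{Mercer type}. On a finite set this means exactly that $\vA\vc^m$ is a sum of squares. The class contains $\Phi_m$, the real tensor kernels of \cite{SalzoSuykens}, the kernels satisfying the Mercer condition of \cite{Shilton}, and the covariance multi-kernels of \cite{Ye2026}. It also contains the multi-kernels given by Schatten norms, which are not equivalent to covariance multi-kernels by \cite{McCarthy}.

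Changing $\vA\vc^m$ by a bounded factor changes neither the native space nor the order of the power function. Thus the natural question is whether every strictly positive definite multi-kernel is of Mercer type \emph{up to a constant factor}. Let $\Delta_m(n)$ be the infimum of all $D$ such that every strictly convex form $\vA\vc^m$ in $n$ variables lies between $S$ and $DS$ for some sum of squares $S$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for all even $m\geq4$ and all $\varepsilon>0$,
\begin{equation}\label{eq:main}
C_m^{-1}\,n^{(m-2)/4}\leq\Delta_m(n)\leq C_{m,\varepsilon}\,n^{(m-2)/4+\varepsilon},
\qquad\text{and}\qquad\Delta_4(n)\asymp\sqrt n.
\end{equation}
So the answer is negative, and we find the exact exponent of the loss. For the norms $(\vA\vc^m)^{1/m}$ this exponent is $\frac14-\frac1{2m}$, half of the exponent $\frac12-\frac1m$ that is lost with ordinary kernels.

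Blekherman \cite{Blekherman2009} proved that some convex forms are not sums of squares, answering a question of Parrilo, and Saunderson \cite{Saunderson} gave an explicit quartic example. Both use forms which are nearly constant on the sphere. Such forms are within a bounded factor of a power of the Euclidean norm, so they do not show that $\Delta_m(n)$ is unbounded. The exponent $(m-2)/4$ also occurs in the volume estimates of \cite{Blekherman2006}, which do not bound the multiplicative distance. In the other direction, Barvinok \cite{Barvinok} approximates the $m$th power of an arbitrary norm by a sum of squares within a factor $O(n^{m/2})$; see \cite{AhmadiKlerkHall} for approximations of growing degree. For convex forms, the classical estimates of Euclidean distance by type and cotype \cite{Tomczak} give $O(n^{(m-2)/2})$. We know of no better earlier upper bound and no earlier unbounded lower bound.

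The upper bound rests on a Hardy--Littlewood inequality without coordinates (Theorem \ref{thm:HL}). The lower bound is obtained by subtracting almost the whole mean from a random sum of $m$th powers, which turns out to preserve convexity. In Theorem \ref{thm:native} we note that the optimal recoveries and the power function bound of \cite{Ye2023} hold for all symmetric strictly positive definite multi-kernels. Theorem \ref{thm:example} then gives a continuous one whose native space cannot be produced by any $\Phi_{m'}$, nor by any strictly positive definite multi-kernel of Mercer type and the same order.

%----------------------------------------------------------------------
\section{Strictly Positive Definite Tensors and Sums of Squares}\label{sec:tensors}
%----------------------------------------------------------------------

Throughout, $m=2r\geq4$ is even. The letter $C$ denotes positive constants that depend only on $m$, unless we say otherwise. As in \cite{Ye2023}, $T_{j,n}$ is the space of real tensors of order $j$ and dimension $n$. We write $\langle\cdot,\cdot\rangle$ and $\abs{\cdot}$ for the Euclidean inner product and norm of vectors, matrices, and tensors, and $\norm{\cdot}_{\op}$ for the operator norm. The vector $\vg$ is standard Gaussian in $\RR^n$.

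A symmetric $\vA\in T_{m,n}$ defines a multilinear form $\vA[\vu_1,\ldots,\vu_m]$, in which we mark repeated arguments by exponents. We put $Q(\vu):=\vA\vu^m=\vA[\vu^m]$. More generally, $\vA\vu^j\in T_{m-j,n}$ is obtained by inserting $\vu$ in $j$ arguments. The tensor is \emph{strictly positive definite} if
\[
\langle\vc-\vd,\vA\vc^{m-1}-\vA\vd^{m-1}\rangle>0,\quad\text{for }\vc\neq\vd.
\]
Since $\nabla Q(\vu)=m\vA\vu^{m-1}$, this says that $Q$ is strictly convex.

\begin{definition}\label{def:Delta}
For a symmetric strictly positive definite $\vA\in T_{m,n}$, let $\Delta(\vA)$ be the infimum of all $D\geq1$ such that
\[
S(\vu)\leq\vA\vu^m\leq DS(\vu),\quad\text{for all }\vu\in\RR^n,
\]
for some sum $S$ of squares of forms of degree $r$. Let $\Delta_m(n)$ be the supremum of $\Delta(\vA)$ over all such tensors.
\end{definition}

The number $\Delta(\vA)$ is invariant under invertible linear changes of variables, and it does not increase under restriction to a subspace.

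The following facts are standard; see for example \cite{AhmadiKlerkHall}. If $\vA$ is symmetric and strictly positive definite, then $Q$ is even, homogeneous, convex, and positive away from $0$. Thus
\[
\norm{\vu}:=Q(\vu)^{1/m}
\]
is a norm. Differentiating $Q$ twice and the norm once gives
\begin{equation}\label{eq:basic}
\vA[\vu^{m-2},\vv^2]\geq0,\qquad\abs{\vA[\vu^{m-1},\vv]}\leq\norm{\vu}^{m-1}\norm{\vv},
\end{equation}
and the polarization formula gives
\begin{equation}\label{eq:polar}
\abs{\vA[\vu_1,\ldots,\vu_m]}\leq\frac{m^m}{m!}\norm{\vu_1}\cdots\norm{\vu_m}.
\end{equation}

We choose coordinates by maximizing a determinant, following Lewis \cite{Lewis}.

\begin{proposition}\label{pro:position}
Let $\vA\in T_{m,n}$ be symmetric and strictly positive definite. After an invertible linear change of variables, we have
\begin{align}
(m-1)\,\EE\,\vA[\vg^{m-2},\vu^2]&=\abs{\vu}^2,\label{eq:iso}\\
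\abs{\vu}^m&\leq Cn^{r-1}Q(\vu),\label{eq:low}\\
\EE\,Q(\Pi\vg)&\leq Ck,\label{eq:proj}
\end{align}
for all $\vu\in\RR^n$ and all orthogonal projections $\Pi$ of rank $k$.
\end{proposition}

\begin{proof}
Let $G(U):=\EE\,Q(U\vg)$ for $n\times n$ matrices $U$. Maximize $\abs{\det U}$ on the compact set $\{G\leq n\}$, and change variables so that the identity $I$ is a maximizer. Then $G(I)=n$, and $I$ maximizes $\log\abs{\det U}-\frac nm\log G(U)$. Differentiation in a direction $Z$ gives
\begin{equation}\label{eq:lagrange}
\EE\,\vA[\vg^{m-1},Z\vg]=\tr Z.
\end{equation}
Taking $Z=\vu\vu^T$ and integrating by parts, we obtain \eqref{eq:iso}. By \eqref{eq:polar} and H\"older's inequality,
\[
\abs{\vu}^2\leq C\norm{\vu}^2\,\EE\norm{\vg}^{m-2}\leq C\norm{\vu}^2n^{1-1/r},
\]
which is \eqref{eq:low}.

Next, $p(t):=G(I-t\Pi)$ is a convex polynomial, and its coefficient of $t^m$ is $\EE\,Q(\Pi\vg)$. We have $p(0)=n$, and $p'(0)=-mk$ by \eqref{eq:lagrange}. Since $\Pi\vg$ is centered and independent of $\vg-\Pi\vg$, Jensen's inequality gives $p(1)\leq n$. Thus
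\[
\int_0^1(1-t)\abs{p''(t)}\,dt=p(1)-p(0)-p'(0)\leq mk.
\]
The left side is a norm of the polynomial $p''$, whose degree is at most $m-2$. Hence all coefficients of $p''$ are at most $Ck$, and \eqref{eq:proj} follows.
\end{proof}

Equations \eqref{eq:low} and \eqref{eq:proj} with $k=1$ show that $Q$ is within a factor $Cn^{r-1}$ of a multiple of $\abs{\vu}^m$. This is the classical bound. For powers of quadratic forms it is sharp, as $Q(\vu)=\sum_iu_i^m$ shows.

%----------------------------------------------------------------------
\section{Hardy--Littlewood Inequalities and Upper Bounds}\label{sec:upper}
%----------------------------------------------------------------------

In this section, $n\geq2$. Our sum of squares will be a combination of $\abs{\vu}^m$ and $\abs{\vA\vu^r}^2$, so we must bound the Euclidean norm of the tensor $\vA\vu^r\in T_{r,n}$. Given a norm $\norm{\cdot}$ on $\RR^n$ and $\vT\in T_{j,n}$, let
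\[
\norm{\vT}_\vee:=\max\left\{\langle\vT,\vu_1\otimes\cdots\otimes\vu_j\rangle:\norm{\vu_1},\ldots,\norm{\vu_j}\leq1\right\},
\]
and let $\norm{\cdot}_\wedge$ be the dual norm, that is, the projective tensor norm. For the norm of $\ell_{2r}^n$, the inequalities of Hardy and Littlewood \cite{HardyLittlewood} and Praciano-Pereira \cite{Praciano} give $\abs{\vT}\leq C\norm{\vT}_\vee$ on $T_{r,n}$. Their proofs use the coordinates of $\ell_{2r}^n$, whereas we have only \eqref{eq:proj}.

We use two known estimates, in which $\vxi$ is standard Gaussian in $\RR^k$ and the constants are absolute. First, if $a=a(\vxi)$ is square integrable with values in a normed space $Y$ of dimension $N$, and $Z:=\EE\,a\vxi^T$, then Pisier's theorem \cite[Theorem 2.5]{Pisier} gives
\begin{equation}\label{eq:pisier}
\left(\EE\norm{Z\vxi}_Y^2\right)^{1/2}\leq C\log(2N)\left(\EE\norm{a}_Y^2\right)^{1/2}.
\end{equation}
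Second, for $N_1\times N_2$ matrices $Z_1,\ldots,Z_k$, we have by \cite[Section 4.1]{Tropp}
\begin{equation}\label{eq:series}
\EE\Big\lVert\sum_i\xi_iZ_i\Big\rVert_{\op}^2\leq C\log(N_1+N_2)\max\Big\{\Big\lVert\sum_iZ_iZ_i^T\Big\rVert_{\op},\Big\lVert\sum_iZ_i^TZ_i\Big\rVert_{\op}\Big\}.
\end{equation}

A \emph{cut} is a nonempty proper subset $J$ of $\{1,\ldots,j\}$. Let $\vT_J$ be the matrix obtained from $\vT\in T_{j,n}$ by using the indices in $J$ for rows and the others for columns. Its singular values are $\sigma_1(\vT_J)\geq\sigma_2(\vT_J)\geq\cdots$, continued by zeros. For real $\tau>0$, we measure the low-rank content of $\vT$ by
\[
\nu_\tau(\vT):=\max_J\Big(\sum_{1\leq i\leq\tau}\sigma_i(\vT_J)^2\Big)^{1/2}.
\]
This is a seminorm, and $\nu_\tau(\vT)\leq\abs{\vT}$. It vanishes for $\tau<1$, and we set it to zero for $j=1$. If $j\geq2$ and $\tau\geq n$, a cut with one element shows that $\nu_\tau(\vT)=\abs{\vT}$.

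\begin{proposition}\label{pro:slice}
Let $2\leq j\leq r$, $\vT\in T_{j,n}$, and let $J$ be a cut. If $W$ is a linear map from $\RR^k$ to $T_{j-\#J,n}$, then the random tensor $\vT_JW\vxi\in T_{\#J,n}$ satisfies
\[
\EE\,\nu_\tau(\vT_JW\vxi)^2\leq C\log n\,\norm{W}_{\op}^2\,\nu_\tau(\vT)^2.
\]
\end{proposition}

\begin{proof}
We may suppose that $\#J\geq2$, $l:=\lfloor\tau\rfloor\geq1$, and $\norm{W}_{\op}=1$. Fix a partition of $J$ into nonempty sets $J_1,J_2$. For $i=1,2$, let $\Pi_i$ be the projection onto the first $l$ left singular vectors of $\vT_{J_i}$, acting on the indices in $J_i$. These two projections commute. For $\vT':=(I-\Pi_1)(I-\Pi_2)\vT$, we have
\[
\abs{\vT-\vT'}\leq2\nu_\tau(\vT),\qquad
\lVert\vT'_{J_i}\rVert_{\op}\leq\sigma_{l+1}(\vT_{J_i})\leq l^{-1/2}\nu_\tau(\vT).
\]
The first bound gives $\EE\abs{(\vT-\vT')_JW\vxi}^2\leq4\nu_\tau(\vT)^2$.

Write $\vT'_JW\vxi=\sum_i\xi_iZ_i$ as a matrix with rows $J_1$ and columns $J_2$. Since $WW^T\preceq I$, we have
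\[
\sum_iZ_iZ_i^T\preceq\vT'_{J_1}(\vT'_{J_1})^T,\qquad\sum_iZ_i^TZ_i\preceq\vT'_{J_2}(\vT'_{J_2})^T.
\]
By \eqref{eq:series}, the expected sum of the squares of the first $l$ singular values of this matrix is at most $C\log n\,\nu_\tau(\vT)^2$. We add the two contributions and sum over the partitions of $J$.
\end{proof}

\begin{theorem}\label{thm:HL}
Suppose that a norm on $\RR^n$ satisfies $\EE\norm{\Pi\vg}^2\leq\beta^2k^{2/m}$ for all $k$ and all orthogonal projections $\Pi$ of rank $k$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $m,\beta,\varepsilon$, such that
\[
\abs{\vT}\leq C_\varepsilon n^\varepsilon\norm{\vT}_\vee,\quad\text{for all }\vT\in T_{r,n}.
\]
\end{theorem}

\begin{proof}
We prove by induction on $j=2,\ldots,r$ that, for every $\varepsilon>0$,
\begin{equation}\label{eq:induction}
\abs{\vT}\leq C_\varepsilon n^\varepsilon\left(\tau^{j/m-1/2}\norm{\vT}_\vee+\nu_\tau(\vT)\right),\quad\text{for }\vT\in T_{j,n},\ \tau\geq\tfrac12.
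\end{equation}
The theorem is the case $j=r$, $\tau=\frac12$. Fix $j$, and let $\delta>0$ be chosen later. By induction, \eqref{eq:induction} holds for all orders from $2$ to $j-1$ with a common factor $L=C_\delta n^\delta\geq\max\{1,\beta\}$. For $j=2$ this assumption is empty.

\emph{Step 1.} Let $1\leq i<j$ and $k\geq\tau$, and let $U:\RR^k\to T_{i,n}$ be a Euclidean isometry. We claim that $U\vxi=a+e$, where $a,e$ are functions of $\vxi$ with
\begin{equation}\label{eq:split}
\begin{gathered}
\EE\norm{a}_\wedge^2\leq L^2\tau^{2i/m-1}k,\qquad\EE\abs{a}^2\leq4L^2k,\\
\abs{\langle e,\vS\rangle}\leq L\abs{\vxi}\nu_\tau(\vS),\quad\text{for all }\vS\in T_{i,n}.
\end{gathered}
\end{equation}
For $i=1$ we take $e=0$, because $\EE\norm{U\vxi}^2\leq\beta^2k^{2/m}\leq\beta^2\tau^{2/m-1}k$.

For $i\geq2$, let $\mathcal B$ be the unit ball of $\norm{\cdot}_\wedge$, and let $\mathcal E$ be the compact convex set with support function $\nu_\tau$. The induction hypothesis is an inequality between support functions. It says that the Euclidean unit ball lies in $L\tau^{i/m-1/2}\mathcal B+L\mathcal E$. Thus we can choose, measurably, $a\in L\tau^{i/m-1/2}\abs{\vxi}\mathcal B$ and $e\in L\abs{\vxi}\mathcal E$ with $a+e=U\vxi$. Since $\mathcal E$ lies in the Euclidean unit ball, $\abs{a}\leq2L\abs{\vxi}$. This proves \eqref{eq:split}.

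\emph{Step 2.} Let $\vT\in T_{j,n}$, let $J$ be a cut, and let $k>\tau$ be an integer. We claim that
\begin{equation}\label{eq:sk}
\sigma_k(\vT_J)\leq CL^2\log n\left(\tau^{j/m-1}\norm{\vT}_\vee+k^{-1/2}\nu_\tau(\vT)\right).
\end{equation}
Suppose that the left side is positive. The first $k$ singular vectors give isometries $U,V$ such that $U^T\vT_JV=\Sigma$ is diagonal with entries at least $\sigma_k(\vT_J)$. By Step 1, write $U\vxi=a+e$ and $V\vxi=a'+e'$.

Let $Z:=\EE\,a\vxi^T$. Bessel's inequality gives $\abs{Z}^2\leq4L^2k$. Hence there is an orthogonal projection $\Pi$ on $\RR^k$ of rank at least $k/2$ with $\norm{Z\Pi}_{\op}\leq3L$. By Jensen's inequality and \eqref{eq:pisier},
\begin{equation}\label{eq:linear}
\left(\EE\norm{Z\Pi\vxi}_\wedge^2\right)^{1/2}\leq\left(\EE\norm{Z\vxi}_\wedge^2\right)^{1/2}\leq CL\log n\,\tau^{\#J/m-1/2}\sqrt k.
\end{equation}
Both $\EE\langle a,\vT_JV\Pi\vxi\rangle$ and $\EE\langle Z\Pi\vxi,\vT_JV\vxi\rangle$ are equal to $\tr(Z^T\vT_JV\Pi)$. Therefore
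\begin{align*}
\tfrac k2\sigma_k(\vT_J)&\leq\tr(\Sigma\Pi)=\EE\langle U\vxi,\vT_JV\Pi\vxi\rangle\\
&=\EE\langle Z\Pi\vxi,\vT_Ja'\rangle+\EE\langle\vT_J^TZ\Pi\vxi,e'\rangle+\EE\langle e,\vT_JV\Pi\vxi\rangle.
\end{align*}
The first integrand is at most $\norm{\vT}_\vee\norm{Z\Pi\vxi}_\wedge\norm{a'}_\wedge$. By \eqref{eq:split} and \eqref{eq:linear}, its expectation is at most $CL^2\log n\,\tau^{j/m-1}k\norm{\vT}_\vee$. For the other two terms we use the last bound in \eqref{eq:split}, the Cauchy--Schwarz inequality, and Proposition \ref{pro:slice}. The proposition is applied to the complement of $J$ with $W=Z\Pi$, and to $J$ with $W=V\Pi$. Each of these terms is at most $CL^2\sqrt{k\log n}\,\nu_\tau(\vT)$. This proves \eqref{eq:sk}.

\emph{Step 3.} Let $t:=\lceil1/\varepsilon\rceil$ and $R:=(2n)^{1/t}$. We square \eqref{eq:sk} and sum over $\tau<k\leq R\tau$. There are at most $R\tau$ terms, and the sum of their reciprocals $1/k$ is at most $1+\log R$. Thus
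\[
\nu_{R\tau}(\vT)\leq M\left(\sqrt R\,\tau^{j/m-1/2}\norm{\vT}_\vee+\nu_\tau(\vT)\right),\qquad M:=CL^2(\log n)^{3/2}\geq2.
\]
We apply this to $\tau,R\tau,\ldots,R^{t-1}\tau$. The exponent $j/m-1/2$ is not positive, and $R^t\tau\geq n$. Hence
\[
\abs{\vT}=\nu_{R^t\tau}(\vT)\leq2M^t\sqrt R\left(\tau^{j/m-1/2}\norm{\vT}_\vee+\nu_\tau(\vT)\right).
\]
Here $\sqrt R\leq(2n)^{\varepsilon/2}$. With $\delta:=\varepsilon/(8t)$, we also have $M^t\leq C_\varepsilon n^{\varepsilon/2}$. This completes the induction.
\end{proof}

\begin{theorem}\label{thm:upper}
If $m\geq4$ is even and $\varepsilon>0$, then
\[
\Delta_m(n)\leq C_{m,\varepsilon}\,n^{(m-2)/4+\varepsilon}.
\]
For $m=4$ we have $\Delta_4(n)\leq C\sqrt n$, and this bound is achieved by a strictly convex sum of squares.
\end{theorem}

\begin{proof}
We use the coordinates of Proposition \ref{pro:position}. By \eqref{eq:proj}, the norm $Q^{1/m}$ satisfies the assumption of Theorem \ref{thm:HL} with $\beta=C$. By \eqref{eq:polar}, $\norm{\vA\vu^r}_\vee\leq C\norm{\vu}^r$. Thus
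\begin{equation}\label{eq:HS}
\abs{\vA\vu^r}^2\leq L^2Q(\vu),\quad\text{with }L=C_{m,\varepsilon}n^\varepsilon.
\end{equation}
The form
\[
S(\vu):=n^{1-r}\abs{\vu}^m+L^{-2}\abs{\vA\vu^r}^2
\]
is a sum of squares, and $S\leq CQ$ by \eqref{eq:low} and \eqref{eq:HS}. On the other hand,
\[
Q(\vu)=\langle\vu^{\otimes r},\vA\vu^r\rangle\leq\abs{\vu}^r\abs{\vA\vu^r}\leq\tfrac12Ln^{(r-1)/2}S(\vu).
\]
Since $(r-1)/2=(m-2)/4$, the first assertion follows.

For $m=4$, we prove \eqref{eq:HS} directly with $L=C$. By \eqref{eq:basic}, the matrix $M:=\vA\vu^2$ is positive semi-definite. Let $\sigma_i$ be its eigenvalues, let $\ve_i$ be orthonormal eigenvectors, and let $\vh:=M^{1/2}\vg$. The numbers $a_{ij}:=\vA[\ve_i^2,\ve_j^2]$ are symmetric and nonnegative, and $\sum_ja_{ij}=1/3$ by \eqref{eq:iso}. Thus
\[
\EE\,Q(\vh)=3\sum_{i,j}a_{ij}\sigma_i\sigma_j\leq\sum_i\sigma_i^2=\abs{M}^2.
\]
It follows that
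\[
\abs{M}^2=\EE\,\vA[\vu^2,\vh^2]\leq C\norm{\vu}^2\left(\EE\,Q(\vh)\right)^{1/2}\leq C\norm{\vu}^2\abs{M},
\]
as required. Finally, $\abs{\vA\vu^2}$ is the maximum of $\langle\vA\vu^2,Y\rangle$ over positive semi-definite $Y$ with $\abs{Y}\leq1$. Each of these functions is a nonnegative quadratic form in $\vu$. Hence $\abs{\vA\vu^2}^2$ is convex, and $S$ is strictly convex.
\end{proof}

%----------------------------------------------------------------------
\section{Random Tensors and Lower Bounds}\label{sec:lower}
%----------------------------------------------------------------------

In this section, $n$ is large in terms of $m$. Let $\kappa:=(m-1)!!$, so that $\EE\langle\vg,\vu\rangle^m=\kappa\abs{\vu}^m$, and let
\[
N:=\left\lfloor(n/2)^r/(2\kappa)\right\rfloor.
\]
We take independent copies $\vg_1,\ldots,\vg_N$ of $\vg$. The empirical moment $N^{-1}\sum_i\langle\vg_i,\vu\rangle^m$ has peaks in the directions $\vg_i$, so it is not uniformly close to its mean. However, convexity needs only a lower bound on the Hessian, and lower tails of nonnegative variables concentrate much better than upper tails. This principle is familiar from covariance estimation \cite{Oliveira}.

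We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $\EE\abs{X}^p\leq\frac12p!\,vb^{p-2}$ for all integers $p\geq2$, then the mean of $N$ independent copies of $X$ differs from $\EE X$ by more than $\sqrt{2vt/N}+bt/N$ with probability at most $2e^{-t}$.

\begin{proposition}\label{pro:tail}
There is $C_0\geq1$, depending only on $m$, such that with probability at least $9/10$,
\[
\frac1N\sum_{i=1}^N\langle\vg_i,\vu\rangle^{m-2}\langle\vg_i,\vv\rangle^2\geq\EE\langle\vg,\vu\rangle^{m-2}\langle\vg,\vv\rangle^2-C_0\sqrt{n/N}
\]
for all unit vectors $\vu,\vv$.
\end{proposition}

\begin{proof}
Let $T:=n^{1/(2m)}$ and $\theta(t):=\min\{\abs{t},T\}$. For $w=(\vu,\vv)$ in the product $\mathcal W$ of two unit balls, put
\[
f_w(\vg):=\theta(\langle\vg,\vu\rangle)^{m-2}\theta(\langle\vg,\vv\rangle)^2,\qquad Y_w:=\frac1N\sum_{i=1}^Nf_w(\vg_i)-\EE f_w(\vg).
\]
The truncation does not increase any summand. It decreases the expectation by at most $Ce^{-T^2/4}\leq C\sqrt{n/N}$. Thus it suffices to show that $\sup_w\abs{Y_w}\leq C\sqrt{n/N}$ with probability at least $9/10$.

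Give $\mathcal W$ the metric $\rho:=\abs{\vu-\vu'}+\abs{\vv-\vv'}$. The difference $X:=f_w(\vg)-f_{w'}(\vg)$ satisfies
\[
\abs{X}\leq m\zeta^{m-1}\left(\abs{\langle\vg,\vu-\vu'\rangle}+\abs{\langle\vg,\vv-\vv'\rangle}\right),
\]
where $\zeta$ is the largest of the four values of $\theta$ involved. The moments of $\zeta$ are bounded by Gaussian moments, and $\zeta\leq T$. Hence $\norm{X}_{L_4}\leq C\rho$ and $\norm{X}_{L_p}\leq C\rho T^{m-1}\sqrt p$ for $p\geq2$. Since $\EE\abs{X}^p\leq\norm{X}_{L_4}^2\norm{X}_{L_{2p-4}}^{p-2}$ for $p\geq3$, Bernstein's inequality applies with $v=C\rho^2$ and $b=C\rho\sqrt n$. Thus
\begin{equation}\label{eq:increment}
\abs{Y_w-Y_{w'}}\leq C\rho\left(\sqrt{t/N}+t\sqrt n/N\right)
\end{equation}
with probability at least $1-2e^{-t}$.

Let $\mathcal W_0:=\{0\}$. For $l\geq1$, let $\mathcal W_l$ be a $2^{1-l}$-net of $\mathcal W$ with at most $e^{4nl}$ points. By a union bound, with probability at least $9/10$, \eqref{eq:increment} holds with $t=12nl$ for all $l\geq1$ and all pairs in $\mathcal W_l\times\mathcal W_{l-1}$. We have $Y_0=0$, and $Y_w$ is continuous in $w$. Summing the increments along the nearest net points of $w$, we obtain
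\[
\abs{Y_w}\leq C\sum_{l\geq1}2^{-l}\left(\sqrt{nl/N}+ln^{3/2}/N\right)\leq C\sqrt{n/N},
\]
because $n^2\leq CN$.
\end{proof}

Next, we show that a sum of squares cannot have peaks at all the points $\vg_i$. We use the upper barrier of Batson, Spielman, and Srivastava \cite{BSS}, which was applied to random samples in \cite{SrivastavaVershynin}.

\begin{proposition}\label{pro:barrier}
With probability at least $1/3$, there is a set $\mathcal I$ of at least $N/4$ indices such that $\abs{\vg_i}^2\geq n/2$ for $i\in\mathcal I$, and
\[
\sum_{i\in\mathcal I}S(\vg_i)\leq16n^r\,\EE S(\vg)
\]
for every sum $S$ of squares of forms of degree $r$.
\end{proposition}

\begin{proof}
The forms of degree $r$ make up a space of dimension $q\leq n^r$. Let $\psi(\vg)\in\RR^q$ list a basis which is orthonormal for the Gaussian measure, so that $\EE\,\psi(\vg)\psi(\vg)^T=I$. We examine $\vg_1,\ldots,\vg_N$ in turn, and maintain a matrix $B$ and a number $b$ with
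\begin{equation}\label{eq:barrier}
B\prec bI,\qquad\tr(bI-B)^{-1}\leq1/8.
\end{equation}
At the start, $B=0$ and $b=8q$. At step $i$, put
\[
R:=((b+8)I-B)^{-1},\qquad\omega:=\tr(bI-B)^{-1}-\tr R\geq8\tr R^2.
\]
With $\psi:=\psi(\vg_i)$, we accept $i$ if
\[
\abs{\vg_i}^2\geq n/2\quad\text{and}\quad\psi^TR\psi+\omega^{-1}\psi^TR^2\psi\leq1.
\]
In that case we replace $(B,b)$ by $(B+\psi\psi^T,b+8)$; otherwise we change nothing. For an accepted index we have $\psi^TR\psi<1$, so $B+\psi\psi^T\prec(b+8)I$. By the Sherman--Morrison formula, the new trace is
\[
\tr R+\frac{\psi^TR^2\psi}{1-\psi^TR\psi}\leq\tr R+\omega\leq1/8.
\]
Thus \eqref{eq:barrier} is preserved.

Given the previous steps, $\psi^TR\psi+\omega^{-1}\psi^TR^2\psi$ has expectation at most $1/4$. Also $\abs{\vg_i}^2<n/2$ has probability at most $8/n\leq1/4$. So each index is accepted with probability at least $1/2$. The set $\mathcal I$ of accepted indices has expected size at least $N/2$ and size at most $N$. Hence $\#\mathcal I\geq N/4$ with probability at least $1/3$.

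At the end, $B\preceq8(q+N)I\preceq16n^rI$. This says that $\sum_{i\in\mathcal I}p(\vg_i)^2\leq16n^r\,\EE\,p(\vg)^2$ for every form $p$ of degree $r$. Summing over the squares in $S$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
If $m\geq4$ is even, then for every $n\geq1$ there is a symmetric strictly positive definite $\vA\in T_{m,n}$ with
\[
\Delta(\vA)\geq C_m^{-1}\,n^{(m-2)/4}.
\]
\end{theorem}

\begin{proof}
Since $\Delta(\vA)\geq1$ always, we may suppose that $n$ is large. Let $\eta:=2C_0\sqrt{n/N}$. Then $\eta\leq Cn^{-(m-2)/4}<1$. We define
\[
\vA:=\frac1N\sum_{i=1}^N\vg_i^{\otimes m}-(1-\eta)\,\EE\,\vg^{\otimes m}.
\]
Since $\EE\abs{\vg}^{2m}\leq C(\EE\abs{\vg}^m)^2$ and $\eta^2N\geq n$, Chebyshev's inequality shows that
\begin{equation}\label{eq:cheb}
\frac1N\sum_{i=1}^N\abs{\vg_i}^m\leq(1+\eta)\,\EE\abs{\vg}^m
\end{equation}
with probability at least $9/10$. We can therefore fix $\vg_1,\ldots,\vg_N$ so that \eqref{eq:cheb} and the conclusions of Propositions \ref{pro:tail} and \ref{pro:barrier} all hold.

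For unit vectors $\vu,\vv$, we have
\[
\EE\langle\vg,\vu\rangle^{m-2}\langle\vg,\vv\rangle^2=(m-3)!!\left(1+(m-2)\langle\vu,\vv\rangle^2\right)\geq1.
\]
Thus Proposition \ref{pro:tail} gives $\vA[\vu^{m-2},\vv^2]\geq\eta-\eta/2>0$. The Hessian of $Q$ is positive definite away from $0$, so $\vA$ is strictly positive definite.

The form $Q$ is small on average. Indeed, by \eqref{eq:cheb},
\[
\EE\,Q(\vg)=\kappa\Big(\frac1N\sum_{i=1}^N\abs{\vg_i}^m-(1-\eta)\,\EE\abs{\vg}^m\Big)\leq C\eta n^r.
\]
But it is large at the selected points. For $i\in\mathcal I$ we have $\abs{\vg_i}^m\geq(n/2)^r\geq2\kappa N$, and hence
\[
Q(\vg_i)\geq N^{-1}\abs{\vg_i}^{2m}-\kappa\abs{\vg_i}^m\geq\kappa(n/2)^r.
\]
Now let $S\leq Q\leq DS$ with $S$ a sum of squares. By Proposition \ref{pro:barrier},
\[
\frac N4\kappa(n/2)^r\leq D\sum_{i\in\mathcal I}S(\vg_i)\leq16Dn^r\,\EE\,Q(\vg)\leq CD\eta n^{2r}.
\]
Since $n^r\leq CN$, we conclude that $D\geq1/(C\eta)$.
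\end{proof}

%----------------------------------------------------------------------
\section{Multi-Kernels, Native Spaces, and Optimal Recoveries}\label{sec:kernels}
%----------------------------------------------------------------------

We now return to interpolation. Let $\Lin(\Omega)$ be the space of finite combinations $\lambda=\sum_ic_i\delta_{\vx_i}$ of point evaluations. A symmetric multi-kernel $K_m$ extends to a symmetric multilinear form on $\Lin(\Omega)$, and $K_m[\lambda^m]=\vA\vc^m$. It is strictly positive definite if its tensors at pairwise distinct points are so. In that case $\norm{\lambda}_{K_m}:=K_m[\lambda^m]^{1/m}$ is a norm.

\begin{definition}\label{def:Mercer}
A symmetric multi-kernel $K_m$ is of \emph{Mercer type} if there is a map $\psi$ from $\Omega^r$ to a real Hilbert space such that $K_m$ is the symmetrization of
\[
\langle\psi(\vz_1,\ldots,\vz_r),\psi(\vz_{r+1},\ldots,\vz_m)\rangle.
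\]
\end{definition}

For such a multi-kernel,
\[
\vA\vc^m=\Big\lVert\sum_{i_1,\ldots,i_r}c_{i_1}\cdots c_{i_r}\psi(\vx_{i_1},\ldots,\vx_{i_r})\Big\rVert^2
\]
is a sum of squares. Conversely, on a finite set every sum of squares arises in this way. Thus \eqref{eq:main} describes the best approximation of Mercer type on $n$ data points.

A \emph{covariance multi-kernel} \cite{Ye2026} has the form $\EE(X_{\vz_1}\cdots X_{\vz_m})$ with random variables $X_{\vz}\in L_m$. It is of Mercer type, with $\psi=X_{\vz_1}\cdots X_{\vz_r}\in L_2$. Every $\Phi_m$ has this form: choose the index $k$ with probability $2^{-k}$ and put $X_{\vz}:=2^{k/m}\phi_k(\vz)$.

As for ordinary kernels \cite[Chapter 10]{Wendland2005}, we define the \emph{native space} of a symmetric strictly positive definite $K_m$ by duality. It is the space $\Native(K_m)$ of all $f:\Omega\to\RR$ for which
\[
\norm{f}_{\Native(K_m)}:=\sup\left\{\abs{\lambda(f)}:\lambda\in\Lin(\Omega),\ \norm{\lambda}_{K_m}\leq1\right\}
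\]
is finite. This is the dual of a normed space, so it is a Banach space, and its point evaluations are continuous. By the Hahn--Banach theorem, $\Native(\Phi_m)$ consists of the functions $\sum_k\alpha_k\phi_k$ with $\alpha\in\ell_{m/(m-1)}$, which is the space used in \cite{Ye2023}. The power function is
\[
P_m(\vx):=\min_{\vartheta_1,\ldots,\vartheta_n\in\RR}\Big\lVert\delta_{\vx}-\sum_{i=1}^n\vartheta_i\delta_{\vx_i}\Big\rVert_{K_m}.
\]
The next result was proved in \cite{Ye2023} for $\Phi_m$ and has a counterpart in \cite{Ye2026} for covariance multi-kernels. A short duality argument shows that no expansion is needed.

\begin{theorem}\label{thm:native}
Let $K_m$ be a symmetric strictly positive definite multi-kernel of even order, and let $\vx_1,\ldots,\vx_n$ be pairwise distinct. Then $s_m$ in Equation \eqref{eq:sm} is the unique interpolant of minimal norm in $\Native(K_m)$, and its norm is $(\vA\vc^m)^{1-1/m}$. If the data come from $f\in\Native(K_m)$, then
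\[
\abs{f(\vx)-s_m(\vx)}\leq2\norm{f}_{\Native(K_m)}P_m(\vx),\quad\text{for }\vx\in\Omega.
\]
\end{theorem}

\begin{proof}
The coefficient vector is the unique minimizer of the strictly convex coercive function $\frac1m\vA\vc^m-\langle\vy,\vc\rangle$. Let $\lambda:=\sum_ic_i\delta_{\vx_i}$. The case $\lambda=0$ is trivial for the first assertion, so suppose that $\lambda\neq0$. We have $\mu(s_m)=K_m[\lambda^{m-1},\mu]$ for all $\mu\in\Lin(\Omega)$. By \eqref{eq:basic}, $\norm{s_m}_{\Native(K_m)}\leq\norm{\lambda}_{K_m}^{m-1}$.

Every interpolant $f$, including $s_m$, satisfies $\lambda(f)=\norm{\lambda}_{K_m}^m$. So its norm is at least $\norm{\lambda}_{K_m}^{m-1}$. If equality holds, then $f$ is a fixed multiple of a supporting functional of the norm at $\lambda$. This functional is unique, because the norm is differentiable at $\lambda$ in every direction. Hence $f=s_m$.

For the error bound, we apply $\delta_{\vx}-\sum_i\vartheta_i\delta_{\vx_i}$ to $f-s_m$. This function vanishes at the data points and has norm at most $2\norm{f}_{\Native(K_m)}$.
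\end{proof}

Finally, we show that Theorem \ref{thm:native} covers native spaces which the feature map constructions miss.

\begin{theorem}\label{thm:example}
Let $m\geq4$ be even, and let $\Phi_2$ be a continuous symmetric positive definite kernel on an infinite compact set $\Omega\subseteq\RR^d$. Let $\vx_1,\vx_2,\ldots$ be a dense sequence of pairwise distinct points of $\Omega$. Then there is a continuous symmetric strictly positive definite multi-kernel $K_m$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n$, the tensor $\vA$ of $K_m$ at $\vx_1,\ldots,\vx_n$ satisfies $\Delta(\vA)\geq C_m^{-1}n^{(m-2)/4}$.
\item[(ii)] For any data points, $P_m$ is at most the classical power function $P_2$ of $\Phi_2$.
\item[(iii)] As a set, $\Native(K_m)$ is not the native space of any strictly positive definite multi-kernel of Mercer type and order $m$. Nor is it the native space of a strictly positive definite covariance multi-kernel of any even order.
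\end{enumerate}
\end{theorem}

\begin{proof}
Apply the Gram--Schmidt process to $\Phi_2(\cdot,\vx_1),\Phi_2(\cdot,\vx_2),\ldots$ in the reproducing kernel Hilbert space of $\Phi_2$. This gives the Newton basis $\phi_1,\phi_2,\ldots$ of \cite{MullerSchaback}, which is complete because the points are dense. The map $\vphi:=(\phi_k)_{k\geq1}$ from $\Omega$ to $\ell_2$ is continuous, and $\abs{\lambda(\vphi)}^2=\Phi_2[\lambda,\lambda]$. In particular, $\lambda\mapsto\lambda(\vphi)$ is injective. Moreover, $\phi_k(\vx_i)=0$ for $k>i$ and $\phi_i(\vx_i)\neq0$. Thus $\vphi(\vx_1),\ldots,\vphi(\vx_n)$ span exactly the first $n$ coordinates.

For $l\geq0$, let $\vphi_l$ be the block of coordinates $2^l\leq k<2^{l+1}$. Let $\vA_l\in T_{m,2^l}$ be the tensor of Theorem \ref{thm:lower}, scaled so that $\vA_l\vu^m\leq\abs{\vu}^m$. We define
\[
K_m(\vz_1,\ldots,\vz_m):=\sum_{l=0}^\infty\vA_l[\vphi_l(\vz_1),\ldots,\vphi_l(\vz_m)].
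\]
By \eqref{eq:polar} and H\"older's inequality, the direct sum of the $\vA_l$ is a bounded multilinear form on $\ell_2$. Hence $K_m$ is well defined and continuous. It is strictly positive definite, because every $\vA_l$ is so and two distinct functionals differ on some block. We also have
\begin{equation}\label{eq:sum}
\norm{\lambda}_{K_m}^m=\sum_{l=0}^\infty\vA_l\lambda(\vphi_l)^m\leq\abs{\lambda(\vphi)}^m=\Phi_2[\lambda,\lambda]^{m/2},
\end{equation}
which proves (ii). The first $n$ coordinates contain a whole block with $2^l\geq n/4$. Restricting to this block proves (i).

For (iii), suppose that a symmetric strictly positive definite multi-kernel $H$ has the same native space as $K_m$. The two native norms are equivalent by the closed graph theorem. By the Hahn--Banach theorem, $\norm{\cdot}_H$ and $\norm{\cdot}_{K_m}$ are then equivalent on $\Lin(\Omega)$. If $H$ is of Mercer type and order $m$, this bounds $\Delta(\vA)$ independently of $n$, contrary to (i).

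If $H$ is a covariance multi-kernel of even order $m'$, then $\Lin(\Omega)$ with the norm $\norm{\cdot}_{K_m}$ embeds isomorphically in $L_{m'}$. By \eqref{eq:sum}, one unit vector from each block gives the unit vector basis of $\ell_m$. For $2\leq m'<\infty$, the space $\ell_p$ embeds in $L_{m'}$ only if $p=2$ or $p=m'$ \cite{KadecPelczynski}. Thus $m'=m$, and we are back in the previous case.
\end{proof}

By (ii) and Theorem \ref{thm:native}, every bound for $P_2$ in terms of the fill distance, such as those of \cite[Chapter 11]{Wendland2005}, gives the same convergence order for these interpolants.

Three questions remain open. For $m\geq6$, we do not know whether the factor $n^\varepsilon$ in Theorem \ref{thm:upper} can be removed, or whether the approximating sum of squares can be chosen convex. For approximation by the smaller class of sums of $m$th powers, which corresponds to $\Phi_m$, our results place the exponent between $(m-2)/4$ and $(m-2)/2$ but do not determine it.

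\end{document}
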